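\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Hm}{\mathcal{H}^{n-1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{On the distance to convexity\\ of piecewise-defined functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

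\begin{abstract}\noindent
A continuous function made of finitely many convex pieces is convex if the
subdifferentials of neighbouring pieces meet along their common walls. How far
from convex can it be if they do not? On a bounded convex domain in $\R^n$, we
show that its $L^1$ distance to the convex functions is at most a constant times
the integral, over the walls, of the gap between these subdifferentials. The
constant depends only on $n$ and on the diameter of the domain. This follows from
a one-sided Poincar\'e inequality of second order: for $1\le p\le\infty$, the
$L^p$ distance to the convex functions is bounded linearly by the $L^p$ norm of
the negative part of the Hessian. If the pieces are strongly convex, it suffices
to change the function on a set whose volume is proportional to the total gap. We
deduce an exact penalty and $L^r$ multipliers, $1<r\le\infty$, for the convexity
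constraint. Our constants grow like $n^{O(n)}$.
\end{abstract}

\section{Introduction}

For $0<\varepsilon\le1$, let
\begin{equation}\label{e:intro}
f_\varepsilon\colon\left]-1,1\right[^2\to\R\colon
(x_1,x_2)\mapsto\max\big\{1-|x_1|,\;|x_2|/\varepsilon\big\}.
\end{equation}
This function is affine on each of six convex polygons. Bauschke, Lucet and Phan
\cite[Theorem~5.1]{BLP} studied functions assembled from finitely many compatible
convex components $f_i$ on a convex domain of dimension at least two. They proved
that such a function is convex if the subdifferentials $\partial f_i(x)$ intersect
wherever components meet, finitely many points $x$ excepted. The case
$\varepsilon=1$ of \eqref{e:intro} is their Example~7.3, which shows that a
segment cannot be excepted.

For $f_\varepsilon$, the condition fails along a segment of length
$2\varepsilon$. Since $f_\varepsilon(x_1,0)=1-|x_1|$, every convex function is at
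uniform distance at least $1/2$ from $f_\varepsilon$, however short that segment
is. In $L^1$, however, the convex function $|x_2|/\varepsilon$ is at distance only
$2\varepsilon/3$.

We prove that the second observation reflects a general law: \emph{the $L^1$
distance to convexity is bounded linearly by the total violation of the
subdifferential condition.} Let $f$ be continuous on a bounded open convex set
$\Omega\subseteq\R^n$ of diameter $D$. Suppose that $f$ is convex on each of
finitely many relatively closed convex pieces $A_i$, with nonempty interiors, that
cover $\Omega$, and let $f_i$ be the component with domain $A_i$. Then some convex
function $g$ satisfies
\begin{equation}\label{e:introglue}
\int_\Omega|f-g|\;\le\;C_nD^2\sum_{\dim(A_i\cap A_j)=n-1}\;
\int_{A_i\cap A_j}\operatorname{dist}\big(\partial f_i(x),\partial f_j(x)\big)\,d\Hm(x).
\end{equation}
The constant $C_n$ depends on $n$ alone. The number and shapes of the pieces and
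the size of $f$ play no role.

Behind \eqref{e:introglue} stands an inequality that does not involve pieces. For
$f\in C^2(\Omega)$ and $1\le p\le\infty$, it reads
\begin{equation}\label{e:intropoinc}
\inf_{g\text{ convex}}\|f-g\|_{L^p(\Omega)}\le
C_nD^2\,\big\|(\lambda_{\min}\nabla^2f)^-\big\|_{L^p(\Omega)}.
\end{equation}
This is elementary if $n=1$ (integrate twice) or if $p=\infty$ (add a quadratic).
In the other cases, the negative part of the Hessian is usually not itself a
Hessian, so it cannot simply be removed. To our knowledge,
\eqref{e:intropoinc} is new in these cases. Earlier work is discussed in
Remarks~\ref{r:tools}, \ref{r:exact}, \ref{r:stab} and~\ref{r:lions}.

The proof takes for $g$ the best convex approximation of $f$ in $L^{p+1}$ and
splits $\Omega$ into the convex sets on which $\nabla g$ is constant. On each of
them $g$ is affine, so $f-g$ has the second derivatives of $f$ there. Moreover, the
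optimality condition for $g$ holds on each of these sets separately. We can then
estimate $f-g$ on one set at a time and integrate.

Section~\ref{s:aux} gathers the tools. Section~\ref{s:cone} treats the measures
that arise from the splitting, and Section~\ref{s:bal} proves the estimate on a
single set. The main results are in Section~\ref{s:main}. Section~\ref{s:app}
applies them to checking and enforcing convexity, and the examples in
Section~\ref{s:limits} show what cannot be improved.

\medskip\noindent\textbf{Notation:}
We write $X=\R^n$, where $n\ge1$, with its usual inner product and norm. The set
$\Omega\subseteq X$ is always nonempty, bounded, open and convex, and $D$ is its
diameter. Lebesgue measure is $|\cdot|$, and $\Hm$ is Hausdorff measure. For
$t\in\R$, we put $t^\pm:=\max\{\pm t,0\}$. The extreme eigenvalues of a symmetric
matrix are $\lambda_{\min}$ and $\lambda_{\max}$, and $\succeq$ is the semidefinite
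order. We set
\begin{equation}
K_n:=(122\,n)^{2n}\qquad\text{and}\qquad C_n:=(4000\,n)^{2n}.
\end{equation}
Other notation, such as $\ri$, $\aff$ and $\partial$, follows \cite{Rock}.

\section{Convexity and measure}\label{s:aux}

\begin{fact}\label{f:compact}
{\rm(See \cite[Section~6.3]{EG}.)}
On a ball, the supremum norm and the Lipschitz constant of a convex function are
controlled by its $L^1$ norm on the concentric ball of twice the radius.
Consequently, let $\Omega_k$ be open convex sets increasing to $\Omega$, and let
$g_k\colon\Omega_k\to\R$ be convex and bounded in $L^1_{\rm loc}(\Omega)$. Then a
subsequence converges locally uniformly to a convex function on $\Omega$.
\end{fact}

In particular, the convex functions form a closed convex cone in every
$L^p(\Omega)$.

\begin{fact}\label{f:MA}
{\rm(See \cite[Chapter~2]{Figalli}.)}
If $\varphi\colon X\to\R$ is convex, then $E\mapsto|\partial\varphi(E)|$ is a Borel
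measure, called the Monge--Amp\`ere measure of $\varphi$. If $\psi\colon X\to\R$ is
also convex, then
$|\partial(\varphi+\psi)(E)|\ge|\partial\varphi(E)|+|\partial\psi(E)|$
for every Borel set $E$.
\end{fact}

\begin{fact}\label{f:center}
{\rm(See \cite{Rado}.)}
Every Borel probability measure on a $k$-dimensional affine space has a
\emph{centerpoint}: a point such that every closed half-space containing it has
measure at least $1/(k+1)$.
\end{fact}

\begin{lemma}\label{l:dense}
Let $1\le p<\infty$. Every convex $g\in L^p(\Omega)$ is the limit in $L^p(\Omega)$
of smooth convex functions defined on $X$.
\end{lemma}

\begin{proof}
The function $g$ is the pointwise limit of an increasing sequence of maxima of
finitely many affine minorants. By dominated convergence, the sequence converges in
$L^p(\Omega)$. Now mollify its terms.
\end{proof}

\begin{lemma}\label{l:taylor}
Let $F\subseteq X$ be compact and convex with diameter $d$. Let $u$ be $C^2$ near
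$F$, let $\lambda\colon F\to\R_+$ be continuous, and let $\sigma\ge0$. Assume that
$\nabla^2u\succeq(\sigma-\lambda)\Id$ on $F$, and set
\begin{equation}\label{e:Lambda}
\Lambda(x,y):=d^2\int_0^1\lambda\big((1-r)x+ry\big)\,dr.
\end{equation}
Then, for $x,y\in F$ and $t\in[0,1]$,
\begin{gather}
u(y)\ge u(x)+\scal{\nabla u(x)}{y-x}-\Lambda(x,y),\label{e:tangent}\\
(1-t)u(x)+tu(y)-u\big((1-t)x+ty\big)\ge
\tfrac{\sigma}{2}t(1-t)\|x-y\|^2-t\Lambda(x,y).\label{e:chord}
\end{gather}
\end{lemma}

\begin{proof}
The function $\phi(r):=u((1-r)x+ry)$ satisfies
$\phi''(r)\ge\sigma\|x-y\|^2-d^2\lambda((1-r)x+ry)$. The identity
$\phi(1)-\phi(0)-\phi'(0)=\int_0^1(1-r)\phi''(r)\,dr$ gives \eqref{e:tangent}. The
left side of \eqref{e:chord} equals $\int_0^1\min\{r(1-t),t(1-r)\}\phi''(r)\,dr$.
The kernel takes values in $[0,t]$ and has integral $t(1-t)/2$.
\end{proof}

\section{Measures with the cone property}\label{s:cone}

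\begin{definition}[cone property]\label{d:cone}
Let $F\subseteq X$ be compact and convex. A Borel probability measure $\nu$ on $F$
has the \emph{cone property} if
\begin{equation}\label{e:cone}
\int\phi\big(sx+(1-s)y\big)\,d\nu(x)\le s^{-n}\int\phi\,d\nu
\end{equation}
for all $y\in F$, all $s\in\left]0,1\right]$ and all Borel functions $\phi\ge0$.
\end{definition}

The exponent is $n$ even if $F$ has smaller dimension. Taking for $\phi$ the
characteristic function of $sA+(1-s)y$, we obtain
\begin{equation}\label{e:conesets}
\nu\big(sA+(1-s)y\big)\ge s^n\nu(A)\qquad\text{for every Borel set $A$.}
\end{equation}
Next, let $t\in[0,1]$. Applying \eqref{e:cone} in the variable whose coefficient isat least $1/2$, we obtain
\begin{equation}\label{e:segment}
\iint\phi\big((1-t)x+ty\big)\,d\nu(x)\,d\nu(y)\le2^n\int\phi\,d\nu .
\end{equation}

Now let $g\colon\Omega\to\R$ be convex. It is bounded below, so
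$g^*(q):=\sup_{x\in\Omega}\big(\scal qx-g(x)\big)$ is finite and continuous on $X$.
For $q\in X$, set
\begin{equation}\label{e:faces}
G_q:=\{x\in\Omega\mid q\in\partial g(x)\}\qquad\text{and}\qquad F_q:=\cl G_q.
\end{equation}
These sets are convex, and $g=\scal q\cdot-g^*(q)$ on $G_q$.

The gradient $\nabla g$ is a Borel map defined almost everywhere in $\Omega$. Let
$\pi$ be the image under $\nabla g$ of Lebesgue measure on $\Omega$. The
disintegration theorem \cite[Theorem~5.3.1]{AGS} provides a Borel family of
probability measures $\nu_q$ such that $\nu_q(G_q)=1$ for $\pi$-almost every $q$ and
\begin{equation}\label{e:disint}
\int_\Omega\theta(\nabla g(x))\,\phi(x)\,dx
=\int\theta(q)\Big(\int\phi\,d\nu_q\Big)\,d\pi(q)
\end{equation}
for all nonnegative Borel functions $\theta$ and $\phi$.

\begin{proposition}\label{p:cone}
For $\pi$-almost every $q$, the measure $\nu_q$ has the cone property on $F_q$.
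\end{proposition}

\begin{proof}
Let $A,B\subseteq\Omega$ be compact boxes, let $s\in\left]0,1\right[$, and put
$Z:=sA+(1-s)B$. Define
\[
\varphi_A(q):=\max_{x\in A}\big(\scal qx-g(x)\big),
\]
define $\varphi_B$ likewise, and set $\psi:=s\varphi_A+(1-s)\varphi_B$. These are
finite convex functions on $X$, and $\partial\varphi_A(q)$ is the set of maximizers
\cite[Theorem~23.5]{Rock}.

If $q$ lies in the compact set $\Sigma:=\partial g(A)\cap\partial g(B)$, then
$\partial\varphi_A(q)=G_q\cap A$ and $\partial\varphi_B(q)=G_q\cap B$. The sum rule
and the convexity of $G_q$ then give $\partial\psi(q)\subseteq G_q\cap Z$. Thus,
for each Borel set $E\subseteq\Sigma$, \eqref{e:disint} and Fact~\ref{f:MA} yield
\begin{align*}
\int_E\nu_q(Z)\,d\pi(q)&=\big|\{z\in Z\mid\nabla g(z)\in E\}\big|
\ge|\partial\psi(E)|\\
&\ge s^n|\partial\varphi_A(E)|=s^n\int_E\nu_q(A)\,d\pi(q).
\end{align*}
Moreover, $\nu_q(A)=0$ for $\pi$-almost every $q\notin\partial g(A)$. Hence, for
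$\pi$-almost every $q$, we have $\nu_q(G_q)=1$ and
\begin{equation}\label{e:boxes}
B\cap G_q\ne\varnothing\quad\Rightarrow\quad
\nu_q\big(sA+(1-s)B\big)\ge s^n\nu_q(A),
\end{equation}
simultaneously for all rational $s$ and all compact boxes $A,B\subseteq\Omega$ with
rational vertices.

Fix such a $q$, a rational $s$ and $y\in G_q$, and let $Tx:=sx+(1-s)y$. Letting $B$
decrease to $\{y\}$ in \eqref{e:boxes}, we get $\nu_q(TA)\ge s^n\nu_q(A)$. By
increasing unions, this extends to half-open rational boxes with closure in
$\Omega$. Since $T$ is injective, it extends by disjoint unions to all open
$A\subseteq\Omega$.

For an open set $U\subseteq X$, the choice $A=\Omega\cap T^{-1}U$ gives
$\nu_q(T^{-1}U)\le s^{-n}\nu_q(U)$. This proves \eqref{e:cone} for continuous
$\phi\ge0$. For such $\phi$, the left side of \eqref{e:cone} is continuous in
$(s,y)$, so \eqref{e:cone} holds for all $s\in\left]0,1\right]$ and $y\in F_q$. It
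is therefore an inequality between measures, and it holds for all Borel $\phi\ge0$.
\end{proof}

\section{Balanced functions}\label{s:bal}

We fix $p\in\left[1,\infty\right[$ for the whole section.

\begin{definition}[balanced function]\label{d:bal}
Let $\nu$ be a Borel probability measure on a compact set $F\subseteq X$. A
continuous function $u\colon F\to\R$ is \emph{$p$-balanced} for $\nu$ if
\begin{equation}\label{e:bal}
\int(u^+)^p\,h\,d\nu\le\int(u^-)^p\,h\,d\nu
\qquad\text{for every convex $h\colon X\to\R$.}
\end{equation}
\end{definition}

\begin{proposition}\label{p:bal}
Let $f$ be continuous on $\cl\Omega$. Then some convex function $g$ minimizes
$\int_\Omega|f-g|^{p+1}$ among all convex functions on $\Omega$. With the notation
of \eqref{e:faces} and \eqref{e:disint} for this $g$, the function
\begin{equation}\label{e:uq}
u_q:=f-\scal q\cdot+g^*(q)
\end{equation}
is $p$-balanced for $\nu_q$, for $\pi$-almost every $q$.
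\end{proposition}

\begin{proof}
A minimizer exists because the convex functions form a closed convex subset of the
reflexive space $L^{p+1}(\Omega)$. Set
$w:=|f-g|^p\operatorname{sign}(f-g)\in L^1(\Omega)$. Differentiating along the
segment from $g$ to $\tilde g$, we find that
\begin{equation}\label{e:opt}
\int_\Omega w\,(\tilde g-g)\le0
\qquad\text{whenever $\tilde g$ is convex and $\tilde g-g$ is bounded.}
\end{equation}

Let $h\colon X\to\R$ be convex and let $\theta\colon X\to[0,1]$ be continuous. For
$t>0$ and $x\in\Omega$, set
\[
g_t(x):=\sup_{q\in X}\big(\scal qx-g^*(q)+t\,\theta(q)h(x)\big).
\]
As a supremum of convex functions, $g_t$ is convex. Also,
$|g_t-g|\le t\sup_\Omega|h|$.

Suppose that $g$ is differentiable at $x$. The function
$q\mapsto g(x)+g^*(q)-\scal qx$ is continuous and nonnegative, and it vanishes only
at $\nabla g(x)$. It is coercive because $\Omega$ is open. The supremum defining
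$g_t(x)$ is therefore attained at some $q_t$, and $q_t\to\nabla g(x)$ as
$t\downarrow0$. Furthermore,
\[
\theta(\nabla g(x))\,h(x)\le\frac{g_t(x)-g(x)}{t}\le\theta(q_t)\,h(x).
\]
Take $\tilde g=g_t$ in \eqref{e:opt}, divide by $t$, and let $t\downarrow0$. By
dominated convergence and \eqref{e:disint},
\[
\int\theta(q)\Big(\int wh\,d\nu_q\Big)\,d\pi(q)
=\int_\Omega w\,(\theta\circ\nabla g)\,h\le0.
\]

Since $\theta$ is arbitrary, $\int wh\,d\nu_q\le0$ for $\pi$-almost every $q$. One
null set serves for all $h$ that are maxima of finitely many affine functions with
rational coefficients. These approximate every convex function on $X$ uniformly on
$\cl\Omega$. Because $f-g=u_q$ on $G_q$, we obtain \eqref{e:bal}.
\end{proof}

The next result is the central estimate.

\begin{proposition}\label{p:key}
Let $F$, $d$, $u$, $\lambda$ and $\sigma$ be as in Lemma~\ref{l:taylor}. Assume that
$\nu$ has the cone property on $F$ and that $u$ is $p$-balanced for $\nu$. Then the
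following hold:
\begin{enumerate}
\item[\rm(i)] $\|u\|_{L^p(\nu)}\le K_nd^2\|\lambda\|_{L^p(\nu)}$.
\item[\rm(ii)] If $p=1$ and $d>0$, then $\sigma\le C_n\int\lambda\,d\nu$.
\end{enumerate}
\end{proposition}

\begin{proof}
We write $\|\cdot\|_p$ for the norm of $L^p(\nu)$. The choices $h=\pm1$ in
\eqref{e:bal} show that
\[
a:=\|u^+\|_p=\|u^-\|_p.
\]
If $F$ is a point, this forces $u=0$ on $F$. So assume that $d>0$. By
\eqref{e:Lambda}, \eqref{e:segment} and Minkowski's inequality,
\begin{equation}\label{e:delta}
\|\Lambda\|_{L^p(\nu\otimes\nu)}\le\delta:=2^nd^2\|\lambda\|_p.
\end{equation}

(i): We first bound $u^-$ pointwise. We then bound $u^+$ near the relative boundary
of $F$, and finally away from it.

\emph{Step 1: the negative part.}
Put $z:=(nx+y)/(n+1)$. Inequality \eqref{e:chord} with $t=1/(n+1)$ gives
\[
u^-(y)\le n\,u^+(x)+(n+1)\,u^-(z)+\Lambda(x,y).
\]
We integrate with respect to $x$. By \eqref{e:cone},
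$\int u^-(z)\,d\nu(x)\le(1+1/n)^n\|u^-\|_1\le3a$. Since $n+3(n+1)\le7n$,
\begin{equation}\label{e:step1}
u^-(y)\le7na+\overline\Lambda(y),\qquad\text{where}\quad
\overline\Lambda(y):=\int\Lambda(x,y)\,d\nu(x)
\quad\text{and}\quad\|\overline\Lambda\|_p\le\delta.
\end{equation}

\emph{Step 2: the positive part near the boundary.}
If $y\in\ri F$ and $s<1$, then $sF+(1-s)y\subseteq\ri F$. Hence $\nu(\ri F)=1$ by
\eqref{e:conesets}. Let $o$ be a centerpoint of $\nu$ in $\aff F$
(Fact~\ref{f:center}). Then $o\in\ri F$, for otherwise some closed half-space of
$\aff F$ would contain $o$ and miss $\ri F$.

Let $\gamma(x):=\inf\{s>0\mid x\in sF+(1-s)o\}$ on $\aff F$. Extend $\gamma$ to $X$
by composing with the projection onto $\aff F$. The result is a finite convex
function. Set
\[
\eta:=\frac{(14n)^{-p}}{4n},\qquad
R:=\{x\in F\mid\gamma(x)>1-\eta\},\qquad
S:=\{x\in F\mid\gamma(x)>1-2\eta\}.
\]
By \eqref{e:conesets}, $\nu(S)\le1-(1-2\eta)^n\le2n\eta$. The convex function
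$h:=(\gamma-1+2\eta)^+/\eta$ satisfies $1_R\le h\le2\cdot1_S$ on $F$. Thus
\eqref{e:bal} and \eqref{e:step1} imply
\begin{equation}\label{e:step2}
\|u^+1_R\|_p\le2^{1/p}\|u^-1_S\|_p\le(4n\eta)^{1/p}\,7na+2\delta=\frac a2+2\delta.
\end{equation}

\emph{Step 3: the positive part away from the boundary.}
Fix $x\in F\smallsetminus R$ with $u(x)>0$. Let
\[
\ell(y):=u(x)+\scal{\nabla u(x)}{y-x}\qquad\text{and}\qquad
L:=\max_F\ell\ge u(x)>0.
\]
We can write $x=\eta o+(1-\eta)x'$ with $x'\in F$. The set
$H:=\{y\in F\mid\ell(y)\ge\ell(o)\}$ has measure at least $1/(n+1)$, and
$\ell\ge\ell(x)>0$ on $\eta H+(1-\eta)x'$. So \eqref{e:conesets} gives
$\nu\{\ell>0\}\ge\eta^n/(n+1)$. Apply \eqref{e:conesets} again, with $s=1/2$ and
with $y$ a maximizer of $\ell$ on $F$. This yields
\begin{equation}\label{e:cap}
\nu\{\ell\ge L/2\}\ge\frac{(\eta/2)^n}{n+1}.
\end{equation}

We now use the convex function $h:=\ell^+/L$, whose values on $F$ lie in $[0,1]$.
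Let $\|\cdot\|_{p,h}$ be the norm of $L^p(h\,d\nu)$. By \eqref{e:tangent},
$u\ge\ell-\Lambda(x,\cdot)$ on $F$. Hence, wherever $h>0$, we have both
$\ell\le u^++\Lambda(x,\cdot)$ and $u^-\le\Lambda(x,\cdot)$. Together with
\eqref{e:bal}, this gives
\[
\|\ell\|_{p,h}\le\|u^+\|_{p,h}+\|\Lambda(x,\cdot)\|_{p}
\le\|u^-\|_{p,h}+\|\Lambda(x,\cdot)\|_{p}\le2\|\Lambda(x,\cdot)\|_p.
\]
In the other direction, \eqref{e:cap} shows that
\[
\|\ell\|_{p,h}\ge\frac L2\Big(\frac{(\eta/2)^n}{2(n+1)}\Big)^{1/p}.
\]
Since $(2/\eta)^{1/p}=(8n)^{1/p}\,14n\le112n^2$, we conclude that
\[
u(x)\le L\le M\|\Lambda(x,\cdot)\|_p,\qquad\text{where}\quad M:=8(n+1)(112n^2)^n.
\]
By \eqref{e:delta}, it follows that $\|u^+1_{F\smallsetminus R}\|_p\le M\delta$.

Combining this with \eqref{e:step2}, we get $a\le a/2+(2+M)\delta$. As $a$ is finite,
\[
\|u\|_p\le2a\le4(2+M)\delta\le33(n+1)(224n^2)^n\,d^2\|\lambda\|_p
\le K_nd^2\|\lambda\|_p.
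\]

(ii): For each $x\in F$, some $y_0\in F$ satisfies $\|x-y_0\|\ge d/2$. The set
$\frac14F+\frac34y_0$ has measure at least $4^{-n}$, and its distance from $x$ is at
least $d/4$. Therefore
\[
\iint\|x-y\|^2\,d\nu(x)\,d\nu(y)\ge4^{-n}d^2/16.
\]
Integrate \eqref{e:chord} with $t=1/2$. Using $\int u\,d\nu=0$, \eqref{e:segment},
\eqref{e:delta} and (i), we find that
\[
\frac\sigma8\cdot\frac{4^{-n}d^2}{16}\le2^n\|u\|_1+\frac\delta2
\le2^n(K_n+1)\,d^2\|\lambda\|_1.
\]
It remains to observe that $128\cdot8^n(K_n+1)\le C_n$.
\end{proof}

\begin{remark}[origin of the tools]\label{r:tools}
Reducing an inequality to convex subsets is the localization method of Payne and
Weinberger \cite{PW}. Klartag \cite{Klartag} obtains the subsets from the solution
of an optimization problem, as we do. The idea that optimality under a convexity
constraint splits along the sets $G_q$ is due to Rochet and Chon\'e \cite{RC}, and
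Proposition~\ref{p:bal} is a form of their sweeping condition. Caravenna and Daneri
\cite{CD} proved that the measures $\nu_q$ are equivalent to Hausdorff measure on
the faces, using contraction estimates of the type \eqref{e:conesets}. Inequality
\eqref{e:segment} is a version of the segment inequality of Cheeger and Colding
\cite{CC}.
\end{remark}

\section{Main results}\label{s:main}

Let $f\in L^1_{\rm loc}(\Omega)$, let $\sigma\ge0$, and let $\lambda$ be a finite
nonnegative Borel measure on $\Omega$. We say that
$\nabla^2f\succeq(\sigma-\lambda)\Id$ \emph{in the sense of distributions} if
\begin{equation}\label{e:distr}
\int_\Omega f\,\scal{v}{\nabla^2\psi\,v}\ge\sigma\int_\Omega\psi-\int_\Omega\psi\,d\lambda
\end{equation}
for every unit vector $v$ and every nonnegative $\psi\in C_c^\infty(\Omega)$.

\begin{theorem}[main result I]\label{t:main1}
Let $\Omega\subseteq\R^n$ be a nonempty bounded open convex set of diameter $D$.
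Let $f$, $\sigma$ and $\lambda$ be as above, and assume that
$\nabla^2f\succeq(\sigma-\lambda)\Id$ in the sense of distributions. Then the
following hold:
\begin{enumerate}
\item[\rm(i)] There is a convex function $g\colon\Omega\to\R$ such that
\begin{equation}\label{e:main1}
\int_\Omega|f-g|\le C_nD^2\,\lambda(\Omega)
\qquad\text{and}\qquad
\sigma\,\big|\{f\ne g\}\big|\le C_n\,\lambda(\Omega).
\end{equation}
\item[\rm(ii)] If $1<p\le\infty$ and $\lambda$ is given by a density in
$L^p(\Omega)$, then there is a convex function $g\colon\Omega\to\R$ such that
\begin{equation}\label{e:mainp}
\|f-g\|_{L^p(\Omega)}\le C_nD^2\,\|\lambda\|_{L^p(\Omega)}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
We first let $p<\infty$, with $p=1$ in case (i).

\emph{Case 1: $f$ is $C^2$ near $\cl\Omega$, and $\lambda$ is a continuous function
on $\cl\Omega$.}
Then $\nabla^2f\succeq(\sigma-\lambda)\Id$ pointwise on $\cl\Omega$. Let $g$ be the
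minimizer in Proposition~\ref{p:bal}. The function $u_q$ in \eqref{e:uq} has the
same Hessian as $f$, and it equals $f-g$ on $G_q$. By Propositions~\ref{p:cone}
and~\ref{p:bal}, we may apply Proposition~\ref{p:key} to $F_q$, $\nu_q$ and $u_q$
for $\pi$-almost every $q$. Part (i) gives
\[
\int|f-g|^p\,d\nu_q\le(K_nD^2)^p\int\lambda^p\,d\nu_q.
\]
If $p=1$, then we also have
\[
\sigma\,\nu_q\{f\ne g\}\le C_n\int\lambda\,d\nu_q.
\]
Indeed, the left side vanishes if $F_q$ is a point, and otherwise part (ii)
applies. Integrating both inequalities against $\pi$ proves \eqref{e:main1} and
\eqref{e:mainp}.

\emph{Case 2: general $f$ and $\lambda$.}
For large $k$, let $\Omega_k$ be the open convex set of points whose distance from
$X\smallsetminus\Omega$ exceeds $2/k$. Let $f_k$ and $\lambda_k$ be the
convolutions of $f$ and $\lambda$ with a standard mollifier of radius $1/k$. They
satisfy the hypotheses of Case~1 on $\Omega_k$. Moreover,
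$\int_{\Omega_k}\lambda_k\le\lambda(\Omega)$, and
$\|\lambda_k\|_{L^p(\Omega_k)}\le\|\lambda\|_{L^p(\Omega)}$ in case (ii).

Let $g_k$ be the convex functions provided by Case~1. We have $f_k\to f$ almost
everywhere and in $L^1_{\rm loc}(\Omega)$, so $(g_k)$ is bounded in
$L^1_{\rm loc}(\Omega)$. By Fact~\ref{f:compact}, a subsequence converges locally
uniformly to a convex function $g$. Along it, $f_k-g_k\to f-g$ almost everywhere,
and hence $1_{\{f\ne g\}}\le\liminf1_{\{f_k\ne g_k\}}$ almost everywhere. Fatou's
lemma now gives \eqref{e:main1} and \eqref{e:mainp}.

Finally, let $p=\infty$ and pick $x_0\in\Omega$. The mollifications of
$f+\frac12\|\lambda\|_{L^\infty}\|\cdot-x_0\|^2$ are convex. By
Fact~\ref{f:compact}, this function agrees almost everywhere with a convex function
$g$, which satisfies \eqref{e:mainp}.
\end{proof}

The choice $\sigma=0$ and $\lambda=(\lambda_{\min}\nabla^2f)^-$ gives
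\eqref{e:intropoinc}.

For piecewise-defined functions, our hypotheses are as follows:
\begin{subequations}\label{e:pw}
\begin{align}
&\text{$\Omega$ is the union of finitely many convex sets $A_i$;}\\
&\text{each $A_i$ is closed relative to $\Omega$ and has nonempty interior;}\\
&\text{$f\colon\Omega\to\R$ is continuous, $\sigma\ge0$, and
$f-\tfrac\sigma2\|\cdot\|^2$ is convex on each $A_i$.}
\end{align}
\end{subequations}
The pieces may overlap. The component $f_i$ equals $f$ on $A_i$ and $+\infty$
elsewhere.

\begin{definition}[total gap]\label{d:gap}
Assume \eqref{e:pw}. Let $\mathcal W$ be the set of unordered pairs $\{i,j\}$ such
that $A_i\cap A_j$ is nonempty and of dimension $n-1$. For $x$ in such a
\emph{wall} $A_i\cap A_j$, set
\[
\beta_{ij}(x):=\inf\big\{\|a-b\|\;\big|\;a\in\partial f_i(x),\ b\in\partial f_j(x)\big\},
\]
where $\inf\varnothing=+\infty$. The \emph{total gap} is
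\begin{equation}
\Theta:=\sum_{\{i,j\}\in\mathcal W}\int_{A_i\cap A_j}\beta_{ij}\,d\Hm.
\end{equation}
\end{definition}

The graph of $\partial f_i$ is closed in $\Omega\times X$. Hence the sets
$\{\beta_{ij}<c\}$ are $\sigma$-compact, and $\beta_{ij}$ is Borel measurable.

\begin{theorem}[main result II]\label{t:main2}
Assume \eqref{e:pw} and that $\Theta<\infty$. Then there is a convex function
$g\colon\Omega\to\R$ such that
\begin{equation}\label{e:main2}
\int_\Omega|f-g|\le C_nD^2\,\Theta
\qquad\text{and}\qquad
\sigma\,\big|\{f\ne g\}\big|\le C_n\,\Theta.
\end{equation}
\end{theorem}

\begin{proof}
Let $\lambda$ be the sum, over $\{i,j\}\in\mathcal W$, of the measures
$\beta_{ij}\,d\Hm$ on $A_i\cap A_j$. Then $\lambda(\Omega)=\Theta$. In view of
Theorem~\ref{t:main1}(i), we only need to verify \eqref{e:distr}.

Fix a unit vector $v$. Almost every line parallel to $v$ has the following
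properties for all $i$ and $j$:
\begin{itemize}
\item If $\dim(A_i\cap A_j)\le n-2$, then the line misses $A_i\cap A_j$.
\item If $\dim(A_i\cap A_j)=n-1$, then the line meets $A_i\cap A_j$ in at most one
point, and $\beta_{ij}$ is finite there.
\item If $\dim(A_i\cap A_j)=n$, then the line either misses $A_i\cap A_j$ or meets
its interior.
\end{itemize}
The last property holds because the projection of $A_i\cap A_j$ onto $v^\perp$ is
convex, so its boundary is a null set.

Parametrize such a line as $z(t)=z_0+tv$, and put
$\phi(t):=f(z(t))-\sigma t^2/2$. This function is continuous on the open interval
$J:=z^{-1}(\Omega)$. It is convex on each of the relatively closed intervals
$J_i:=z^{-1}(A_i)$, which cover $J$. Only finitely many points $t_1,\dots,t_m$ of
$J$ are interior to no $J_i$.

Each $t_k$ is the right endpoint of a nondegenerate interval $J_i$ and the left
endpoint of a nondegenerate interval $J_j$. The line then meets $A_i\cap A_j$ in
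exactly one point, so $\{i,j\}\in\mathcal W$ and $b_k:=\beta_{ij}(z(t_k))<\infty$.
For $a\in\partial f_i(z(t_k))$ and $b\in\partial f_j(z(t_k))$, the subgradient
inequalities give
\[
\phi'_-(t_k)\le\scal av-\sigma t_k\qquad\text{and}\qquad
\phi'_+(t_k)\ge\scal bv-\sigma t_k.
\]
Both one-sided derivatives are therefore finite, and
$\phi'_+(t_k)-\phi'_-(t_k)\ge-b_k$. It follows that
$t\mapsto\phi(t)+\sum_kb_k(t-t_k)^+$ is convex on $J$. Thus, for every nonnegative
$\psi\in C_c^\infty(\Omega)$,
\[
\int_J(f\circ z)\,(\psi\circ z)''\ge\sigma\int_J\psi\circ z-\sum_kb_k\,\psi(z(t_k)).
\]
We integrate over $z_0\in v^\perp$. The projection of a wall onto $v^\perp$ has
Jacobian at most $1$, so the last sum contributes at most $\int\psi\,d\lambda$. This
proves \eqref{e:distr}.
\end{proof}

\begin{remark}[exact criteria]\label{r:exact}
Take a system as in \cite[Theorem~5.1]{BLP} and work in the affine hull of its
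domain. Let $\Omega$ be a bounded open convex subset of that domain. The
compatibility assumptions give \eqref{e:pw} with $\sigma=0$, once the pieces with
empty interior are discarded. If $n\ge2$, then finite sets are $\Hm$-null, so the
subdifferential condition gives $\Theta=0$. On the relative interior of the domain,
the convexity asserted there is thus the case $\Theta=0$ of Theorem~\ref{t:main2}.

Likewise, the case $\lambda=0$ of Theorem~\ref{t:main1} is the distributional
characterization of convexity; see \cite{Dudley}. Later work includes a linear-time
convexity test for bivariate piecewise polynomials of low degree \cite{SL}.
Exceptional sets that can be ignored altogether are studied in \cite{TT,PR} and,
most recently, in \cite{HPR}. All of these results concern exact convexity.
\end{remark}

\begin{remark}[other stability results]\label{r:stab}
Hyers and Ulam \cite{HU} bound the uniform distance to convexity by the largest
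violation of Jensen's inequality. Van Hintum, Spink and Tiba \cite{HST} bound the
$L^1$ distance to the convex envelope linearly by the integral over $z$ of the
largest violation of the midpoint inequality at $z$. Both defects are nonlocal, and
neither is controlled by $\Theta$; see Example~\ref{ex:spike}. For monotonicity in
place of convexity, a first-order counterpart of \eqref{e:intropoinc} on the cube,
with $p=1$, is due to Ferreira Pinto \cite{FP}.
\end{remark}

\begin{remark}[what is not claimed]
We do not know whether $C_n$ can be replaced by a polynomial in $n$, or even by an
absolute constant. Also, Theorem~\ref{t:main2} does not assert that $g$ is
piecewise affine or piecewise quadratic when $f$ is.
\end{remark}

\section{Checking and enforcing convexity}\label{s:app}

\begin{example}[splines and piecewise linear-quadratic functions]\label{ex:plq}
Assume \eqref{e:pw}, and suppose that $f$ agrees on $A_i$ with a polynomial $q_i$.
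Let $x$ be in the relative interior of a wall $A_i\cap A_j$, and let $e_{ij}$ be the
unit normal pointing into $A_j$. Then
\[
\partial f_i(x)=\nabla q_i(x)+\R_+e_{ij}\qquad\text{and}\qquad
\partial f_j(x)=\nabla q_j(x)-\R_+e_{ij}.
\]
The two gradients differ by a multiple of $e_{ij}$, so
\begin{equation}\label{e:jump}
\beta_{ij}(x)=\scal{\nabla q_j(x)-\nabla q_i(x)}{e_{ij}}^-.
\end{equation}
If the $q_i$ are affine, Theorem~\ref{t:main2} becomes
\[
\inf_{g\text{ convex}}\int_\Omega|f-g|\le
C_nD^2\sum_{\{i,j\}\in\mathcal W}\Hm(A_i\cap A_j)\,
\scal{\nabla q_j-\nabla q_i}{e_{ij}}^-.
\]
The sum is the weighted residual of the linear inequalities that express convexity
on the mesh. This resembles Hoffman's error bound \cite{Hoffman}. Here the distance
is taken to all convex functions, and one constant works for every mesh.
\end{example}

\begin{corollary}[random checks]
Let $f\in C^2(\Omega)$ satisfy $\nabla^2f\succeq-M\Id$, where $M>0$. Let
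$\varepsilon>0$, and suppose that $\int_\Omega|f-g|\ge\varepsilon|\Omega|$ for every
convex $g$. Draw $k$ points independently and uniformly from $\Omega$. Then the
probability that $\nabla^2f\succeq0$ at all of them is at most
$\exp\big(-k\varepsilon/(C_nD^2M)\big)$.
\end{corollary}

\begin{proof}
Let $E$ be the set where $\nabla^2f\not\succeq0$. Theorem~\ref{t:main1}(i) with
$\lambda=M1_E$ gives $|E|/|\Omega|\ge\varepsilon/(C_nD^2M)$.
\end{proof}

\begin{corollary}[exact penalty]
Let $1\le p<\infty$, let $\Phi\colon L^p(\Omega)\to\R$ be Lipschitz with constant
$L$, and let $\kappa\ge C_nD^2L$. Then
\[
\inf_{g\in L^p(\Omega)\text{ convex}}\Phi(g)=
\inf_{f\in C^2(X)}\Big(\Phi(f)+\kappa\big\|(\lambda_{\min}\nabla^2f)^-\big\|_{L^p(\Omega)}\Big).
\]
\end{corollary}

\begin{proof}
The inequality ``$\le$'' follows from \eqref{e:intropoinc}, and ``$\ge$'' follows
from Lemma~\ref{l:dense}.
\end{proof}

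The dual form of \eqref{e:intropoinc} is a regularity theorem for the multipliers
of the convexity constraint.

\begin{theorem}[multipliers]\label{t:mult}
Let $1<r\le\infty$ and $\rho\in L^r(\Omega)$. Assume that $\int_\Omega\rho h\ge0$
for every convex $h\colon X\to\R$. Then there is a measurable field $\tau$ of
symmetric positive semidefinite matrices on $\Omega$ such that
\[
\|\tr\tau\|_{L^r(\Omega)}\le C_nD^2\|\rho\|_{L^r(\Omega)}
\qquad\text{and}\qquad
\int_\Omega\rho f=\int_\Omega\tr(\tau\nabla^2f)\quad\text{for all $f\in C^2(X)$.}
\]
\end{theorem}

\begin{proof}
Let $p\in\left[1,\infty\right[$ be conjugate to $r$, and let $Y$ be the space of
symmetric matrix fields with entries in $L^p(\Omega)$. Define a continuous
sublinear functional on $Y$ by
\[
P(H):=C_nD^2\|\rho\|_{L^r}\big\|(\lambda_{\max}H)^+\big\|_{L^p}.
\]

Let $f\in C^2(X)$, and let $g$ be the convex function that Theorem~\ref{t:main1}
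provides for $-f$, with $\lambda=(\lambda_{\max}\nabla^2f)^+$. Lemma~\ref{l:dense}
gives $\int_\Omega\rho g\ge0$. Hence
\[
\int_\Omega\rho f\le\int_\Omega\rho\,(f+g)\le P(\nabla^2f).
\]
Since $\rho$ annihilates affine functions, $\nabla^2f\mapsto\int_\Omega\rho f$ is a
well-defined linear functional on a subspace of $Y$. By the Hahn--Banach theorem,
it has a linear extension to $Y$ that is dominated by $P$.

As $p<\infty$, the extension has the form $H\mapsto\int_\Omega\tr(\tau H)$, where
$\tau$ is symmetric with entries in $L^r(\Omega)$. We have $P(H)=0$ whenever
$H\preceq0$, so $\tau\succeq0$ almost everywhere. Taking $H=\psi\Id$ with
$0\le\psi\in L^p(\Omega)$ gives the bound on $\tr\tau$.
\end{proof}

\begin{remark}[the dual cone]\label{r:lions}
Lions \cite{Lions} obtained such a representation with a matrix-valued
\emph{measure} $\tau$. Theorem~\ref{t:mult} shows that $\tau$ can be chosen to be a
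function, with the same integrability exponent $r>1$ as $\rho$. In particular, a
bounded $\rho$ has a bounded multiplier.
\end{remark}

\section{Limits of the estimates}\label{s:limits}

\begin{example}[the norm cannot be strengthened]
Let $\Omega=\left]-1,1\right[^2$, and let $f_\varepsilon$ be as in \eqref{e:intro}.
Its pieces are the left and right halves of the rhombus
$|x_1|+|x_2|/\varepsilon\le1$, together with the four remaining parts of the
quadrants. By \eqref{e:jump}, only the wall $\{0\}\times[-\varepsilon,\varepsilon]$
contributes to the total gap, and $\Theta=4\varepsilon$.

For $1\le r\le\infty$, let $c_r$ be the $L^r(\Omega)$ distance from
$\max\{1-|x_1|,|x_2|\}$ to the convex functions. It is positive by
Fact~\ref{f:compact}. Rescaling the strip $|x_2|<\varepsilon$, we see that every
convex $g$ satisfies
\[
\|f_\varepsilon-g\|_{L^r(\Omega)}\ge c_r\,\varepsilon^{1/r}.
\]
So the first bound in \eqref{e:main2} has the right order, and $L^1$ cannot be
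replaced by any $L^r$ with $r>1$.

There is no estimate for gradients either. If $u:=f_\varepsilon-g$ belongs to
$W^{1,1}(\Omega)$, then
\[
\int_{-1}^1|u(x_1,0)|\,dx_1\le\|u\|_{L^1(\Omega)}+\|\partial u/\partial x_2\|_{L^1(\Omega)}.
\]
The left side is at least the $L^1$ distance from $1-|t|$ to the convex functions on
$\left]-1,1\right[$. That distance is positive and independent of $\varepsilon$.
\end{example}

\begin{example}[the volume bound has the right order]
Let $\Omega=\left]-1,1\right[^n$ and $0<\varepsilon\le\sigma/2$. Consider
$f(x):=\frac\sigma2\|x\|^2-\varepsilon|x_1|$ with its two natural pieces. Then
$\Theta=2^n\varepsilon$.

Let $g$ be convex, and restrict $f$ and $g$ to a line parallel to the first axis.
Their derivatives agree at almost every point of the line where $f=g$. If $s<0<t$
are two such points, the monotonicity of $g'$ gives
$\sigma s+\varepsilon\le\sigma t-\varepsilon$. Hence $f\ne g$ on a subset of the
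line of length at least $2\varepsilon/\sigma$. This also holds if there are no such
points on one side of $0$. By Fubini's theorem,
$\sigma\,|\{f\ne g\}|\ge\Theta$.
\end{example}

One might expect the convex envelope of $f$ to be a valid choice of $g$. Our last
example shows that, in general, no convex minorant will do.

\begin{example}[the convex envelope fails]\label{ex:spike}
Let $n\ge3$, $\Omega=\left]-1,1\right[^n$ and $0<\varepsilon<1$, and set
\[
f(x):=\min\big\{0,\;\|x\|_\infty/\varepsilon-1\big\}.
\]
This function is affine on $2n$ pyramids inside the cube
$[-\varepsilon,\varepsilon]^n$ and on $2n$ truncated pyramids outside it. By
\eqref{e:jump}, only the facets of the small cube contribute to $\Theta$, each with
gap $1/\varepsilon$. Thus
\[
\Theta=n2^n\varepsilon^{n-2}\to0\qquad\text{as $\varepsilon\downarrow0$.}
\]
A convex function $g\le f$ satisfies $g(0)\le-1$ and $g\le0$, so
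$g\le\|\cdot\|_\infty-1$. Consequently,
\[
\int_\Omega(f-g)\ge\frac{2^n}{n+1}\,(1-\varepsilon^n),
\]
which does not tend to $0$.
\end{example}

\end{document}
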